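\documentclass{article}
\usepackage[height=9in,width=6.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mx}[1]{\mathsf{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\jopt}{J_{\mathrm{OPT}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Sharp Threshold for Co-clustering and Tensor Clustering\\ Beyond Block Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
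Approximation guarantees for co-clustering and tensor clustering have concentrated on block averages, where it suffices to cluster each dimension separately. Applications often use richer models, notably the sum-squared residue of Cheng and Church, which gives every block its own row and column effects. Separate clustering fails for this objective. We show that its approximability has a sharp threshold at $k^2$ clusters, where $k$ is part of the input. A randomized polynomial-time algorithm with $k^{2+\epsilon}$ row and column clusters comes within a constant factor, depending on $\epsilon$, of the best $k\times k$ co-clustering. With $k^{2-\epsilon}$ clusters no finite factor is possible unless $\mathrm{NP}=\mathrm{RP}$. More generally, for squared error we determine the threshold of every scheme in the Bregman co-clustering framework and of all their tensor analogues of fixed order, including the trade-off between dimensions. The results extend to smooth Bregman divergences such as the I-divergence, for data in a fixed compact range given by their natural parameters. Our algorithm treats all dimensions simultaneously, and its analysis charges the information that it spends to the entropy of the optimal cluster labels.
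\end{abstract}

\section{Introduction}
Clustering the rows and columns of a matrix together is at least as hard as k-means, and in practice it is done by local heuristics. The objective depends on what a block is allowed to look like. Three choices matter here:
\begin{itemize}
\item \emph{Block averages}, where each block is approximated by a constant.
\item \emph{The sum-squared residue} of Cheng and Church~\cite{cheng}, where each block is approximated by a row effect plus a column effect. It models genes that rise and fall together at different baseline levels. Cho et al.~\cite{cho} turned it into a co-clustering objective.
\item \emph{General schemes}. Bregman co-clustering~\cite{bregco} has six schemes (or bases), which include the two above. With the I-divergence it also covers information-theoretic co-clustering~\cite{itcc}. Tensors admit many more schemes.
\end{itemize}
Block averages have a good theory. Anagnostopoulos et al.~\cite{adk} and Puolam\"aki et al.~\cite{phg} showed that clustering rows and columns independently loses only a constant factor. Jegelka, Sra and Banerjee~\cite{jsb} extended this to tensors, metrics and Bregman divergences of bounded curvature, with an algorithm they call CoTeC. They restrict attention to block averages, and they close by asking for an approximation algorithm that handles several dimensions simultaneously.

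Beyond block averages, independent clustering can be worse than the optimum by an infinite factor, however many extra clusters it receives (Example~\ref{ex:fail}). We know of no published approximation guarantee for residue co-clustering. In this paper we find out what can be guaranteed in polynomial time, for this scheme and for all the others.

\subsection{Contributions}
The main contribution is a classification for squared error (Theorem~\ref{thm:main}). Each scheme has a list of \emph{critical sets} of dimensions, which can be read off from its definition. Fix rational exponents $\theta_j\in(0,1]$. Let an algorithm use $k_j^{1/\theta_j}$ clusters in dimension $j$ and compete with the optimum for $k_j$ clusters. Unless $\mathrm{NP}=\mathrm{RP}$, a finite factor is achievable in randomized polynomial time if and only if
\[
 \sum\nolimits_{j\in T}\theta_j\le 1\qquad\text{for every critical set }T .
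\]
When the inequalities are strict, the factor is a constant. For block averages the critical sets are singletons, so no extra clusters are needed. For the residue the critical set is $\{1,2\}$, and the threshold is $k^2$. For its order-$m$ analogue the threshold is $k^m$. We also obtain the factor $1+\epsilon$ with polynomially many clusters, and we transfer the classification to Bregman divergences under the boundedness and input assumptions of Section~\ref{sec:breg}.

The algorithm uses several known ideas. Its random tilts are discrete steps of Eldan's stochastic localization~\cite{eldan13}. Paying for variance reduction with entropy is familiar from~\cite{eldan20,rt}. The rounding is the filtering technique of Lin and Vitter~\cite{lv}, and the amortized resets resemble those of Brodal and Fagerberg~\cite{bf}. What is new is the coupling of the dimensions, together with a potential that turns an entropy bound into a worst-case bound on the number of clusters with no loss in the exponent. The matching lower bound is a reduction from a coloring problem of Guruswami and Lee~\cite{gl}, which extends work of Austrin, Guruswami and H\aa stad~\cite{agh}.

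\section{Background}
\subsection{Tensors}
Let $\mx A\in\reals^{n_1\times\cdots\times n_m}$ and $n=\max_j n_j$. Inner products and norms of matrices and tensors are the Frobenius ones. For $T\subseteq[m]$, we write $(\mx X_j)_{j\in T}\cdot\mx A$ for the result of multiplying $\mx A$ by the matrix $\mx X_j$ along each dimension $j\in T$. This operator is a Kronecker product, so in the positive semidefinite order
\begin{equation}\label{eq:mono}
0\preceq\mx X_j\preceq\mx X_j'\ \ (j\in T)\quad\Longrightarrow\quad
0\le\ip{\mx A}{(\mx X_j)_{j\in T}\cdot\mx A}\le\ip{\mx A}{(\mx X'_j)_{j\in T}\cdot\mx A}.
\end{equation}

\subsection{Tensor clustering schemes}
A clustering $\C=(\C_1,\dots,\C_m)$ consists of a partition $\C_j$ of each index set $[n_j]$. A tensor has \emph{type} $a\in\{0,1,2\}^m$ if it does not depend on its $j$th index when $a_j=0$, and depends on that index only through its cluster when $a_j=1$. There is no restriction when $a_j=2$.

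A \emph{scheme} is a nonempty set $D\subseteq\{0,1,2\}^m$ that is closed under decreasing coordinates. Its model space $\Mod(\C)$ is spanned by the tensors with types in $D$, and its objective is
\[
J(\C)=\min_{\mx X\in\Mod(\C)}\|\mx A-\mx X\|^2 .
\]
We write $\jopt$ for the minimum of $J$ over clusterings with at most $k_j$ clusters in dimension $j$. The order $m$ and the scheme are fixed. The rational tensor $\mx A$ and the numbers $k_j\le n_j$ form the input, and $k=\max_jk_j$.

Let $\mx P_j$ be the projection that averages within the clusters of $\C_j$, and let $\mx E_j$ average over all of $[n_j]$. The projections $\Pi_j^0=\mx E_j$, $\Pi_j^1=\mx P_j-\mx E_j$ and $\Pi_j^2=\mx I-\mx P_j$ are mutually orthogonal and sum to $\mx I$. Since $D$ is closed downwards, $\Mod(\C)$ is the orthogonal sum of the ranges of $\Pi^a=(\Pi_j^{a_j})_{j\in[m]}$ over $a\in D$. Hence
\begin{equation}\label{eq:J}
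J(\C)=\sum\nolimits_{a\notin D}\|\Pi^a\cdot\mx A\|^2 .
\end{equation}

For $T\subseteq S\subseteq[m]$, let $a(S,T)$ equal $2$ on $T$, $1$ on $S\setminus T$ and $0$ elsewhere. The pair $(S,T)$ is \emph{critical} if $T$ is an inclusion-minimal subset of $S$ with $a(S,T)\notin D$. We then call $T$ a \emph{critical set}.

\begin{example}[Matrices]
The maximal types of the six schemes of~\cite{bregco} are
\[
\{10,01\},\quad\{11\},\quad\{11,20\},\quad\{11,02\},\quad\{11,20,02\},\quad\{21,12\}.
\]
The second is the block average. The first five have critical sets of size at most one. The sixth is the residue, with $J(\C)=\|(\mx I-\mx P_1)\mx A(\mx I-\mx P_2)\|^2$, and its only critical set is $\{1,2\}$. The order-$m$ residue scheme omits only the type $(2,\dots,2)$, and its only critical set is $[m]$.
\end{example}

Let $\mx A_S$ be obtained from $\mx A$ by applying $\mx I-\mx E_j$ for $j\in S$ and $\mx E_j$ for $j\notin S$. It does not depend on $\C$.

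\begin{proposition}\label{prop:crit}
Every clustering satisfies
\[
J(\C)\ \le\sum_{(S,T)\ \mathrm{critical}}\|(\mx I-\mx P_j)_{j\in T}\cdot\mx A_S\|^2\ \le\ 2^mJ(\C).
\]
\end{proposition}
\begin{proof}
Since $\mx I-\mx E_j=\Pi_j^1+\Pi_j^2$, the term of $(S,T)$ equals $\sum_{T\subseteq T'\subseteq S}\|\Pi^{a(S,T')}\cdot\mx A\|^2$. All these types lie outside $D$. Conversely, each $a\notin D$ equals $a(S,T')$ for a unique pair, and $(S,T)$ is critical for at least one and at most $2^m$ sets $T\subseteq T'$. Now compare with~\eqref{eq:J}.
\end{proof}

\begin{example}[Separate clustering fails]\label{ex:fail}
Fix $K$ and $\alpha\ge1$. Index the rows by $(a,x)\in\{\pm1\}\times[K]$ and the columns by $(b,y)\in\{\pm1\}\times[K+1]$, and let the entries be $Wxb+ay$. Clustering by $a$ and by $b$ gives residue zero with $k=2$. For large $W$, every $\alpha$-approximate $K$-means clustering of the rows is the partition by $x$. Then $(\mx I-\mx P_1)\mx A$ has entries $ay$. Any $K$ column clusters mix two values of $y$, so the residue is positive.
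\end{example}

\section{Algorithm and Analysis}
Proposition~\ref{prop:crit} leads us to \emph{product objectives}
\begin{equation}\label{eq:G}
G(\mx X)=\sum\nolimits_qG_q(\mx X),\qquad G_q(\mx X)=\ip{\mx A_q}{(\mx X_j)_{j\in T_q}\cdot\mx A_q}.
\end{equation}
Here the $\mx A_q$ are given rational tensors, $1\le|T_q|\le t$, and $\mx X=(\mx X_1,\dots,\mx X_m)$ is a collection of positive semidefinite matrices. The cost of a clustering is $G(\C)=G(\mx I-\mx P_1,\dots,\mx I-\mx P_m)$.

For each dimension $j$ the algorithm has a budget of $K_j$ clusters. It keeps $M$ soft clusters, called \emph{particles}, each of which is a probability distribution on $[n_j]$. Section~\ref{sec:alg} specifies the steps of the following outline.

\medskip\noindent
\fbox{\begin{minipage}{0.95\linewidth}
Start with all particles uniform. Repeat $R$ times:
\begin{enumerate}
\item If some particle has a very small positive mass, \emph{prune} that particle.
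\item Otherwise try to \emph{round} the particles to a clustering. If rounding fails in dimension $j$, it exhibits $K_j+1$ almost disjoint particles. \emph{Merge} them.
\item If rounding succeeds, record the clustering and randomly \emph{tilt} one particle, in a direction determined by the particles of the other dimensions.
\end{enumerate}
Return the best recorded clustering (the trivial one if none was recorded).
\end{minipage}}
\medskip

The idea parallels the factor-two argument for vertex cover. For the residue, any error well above the optimum must be explained by the optimal row labels or by the optimal column labels. We do not know which, so we spend information on both sides at the same rate. About half of it is then information about the optimal labels, which contain at most $2\ln k$ nats in total. This suggests $2\ln k$ nats per side, or $k^2$ clusters. That estimate holds only on average over the indices. Merging removes the excess wherever it accumulates, and it discards little of what was learned about the labels.

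\subsection{Results}
Write $\theta(T)=\sum_{j\in T}\theta_j$. Our randomized algorithms succeed with probability at least $2/3$, which repetition can amplify.

\begin{theorem}[Threshold]\label{thm:main}
Fix a scheme of order $m$ and rational numbers $\theta_1,\dots,\theta_m\in(0,1]$. Call a clustering \emph{admissible} if it has at most $K_j=\lfloor k_j^{1/\theta_j}\rfloor$ clusters in each dimension $j$.
\begin{enumerate}
\item If $\theta(T)<1$ for every critical set with $|T|\ge2$, then a randomized polynomial-time algorithm finds an admissible $\C$ with $J(\C)\le O(1)\,\jopt$.
\item If $\theta(T)\le1$ for every critical set, then the same holds with a factor polynomial in $k$.
\item If $\theta(T)>1$ for some critical set, then it is NP-hard to distinguish inputs with $\jopt=0$ from inputs on which every admissible $\C$ has $J(\C)>0$.
\end{enumerate}
The constants and polynomials depend only on the scheme and on $\theta$.
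\end{theorem}

In Case 3, an algorithm with any finite factor would have to find a clustering of cost zero, and this can be verified. A randomized polynomial-time algorithm of that kind therefore implies $\mathrm{NP}=\mathrm{RP}$. Cases 1 and 2 follow from a quantitative statement.

\begin{theorem}[Approximation]\label{thm:alg}
Let $G$ be a product objective. Let $k_j$, $K_j$ and $1/g$ be positive integers with
\begin{equation}\label{eq:gap}
\sum_{j\in T_q}\frac{\ln k_j}{\ln(K_j+1)}\le1-g\qquad\text{for all }q .
\end{equation}
Let $\C^*$ be any clustering with at most $k_j$ clusters in each dimension $j$. In time polynomial in the input size and $1/g$, the algorithm returns a clustering $\C$ with at most $K_j$ clusters in each dimension $j$. With probability at least $2/3$,
\[
G(\C)\le\frac8g\Bigl(\frac{20}\delta\Bigr)^t\,G(\C^*),\qquad\text{where}\quad
\frac1\delta=\frac{32t}{g}\Bigl\lceil\log_2\frac{4t}g\Bigr\rceil .
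\]
\end{theorem}

\subsection{Analysis: Theorem~\ref{thm:main}, the algorithm}\label{sec:alg}
We first prove Theorem~\ref{thm:alg}. A dimension that lies in no $T_q$ receives one cluster and no particles. The parameters are
\begin{gather*}
\eta=\frac g{24t},\qquad\zeta=\frac g{12tn},\qquad\tau=\frac{\zeta^2}{16},\qquad\lambda=\frac{g\tau\eta^2}{16t},\\
\Lambda=\frac{10}\delta,\qquad N=\frac1{\eta^2\tau^2},\qquad M=\frac{512mn^3}\lambda,\qquad R=\frac{8mnM}\lambda .
\end{gather*}
Note that $\tau<1/n$, that $\lambda\le\zeta/2$, and that $N$, $M$ and $R$ are integers.

Entropy $H$ and binary entropy $h$ are measured in nats. We will use $h(x)\le x\ln(e/x)$. With $\ell=\lceil\log_2(4t/g)\rceil\ge2$, this inequality gives
\begin{equation}\label{eq:delta}
\delta+\frac{h(\delta)}{\ln2}\le\delta(6+2\ell)\le8\ell\delta=\frac g{4t}.
\end{equation}

\paragraph{Notation.}
For a distribution $\mu$, let $\Cov(\mu)=\mathrm{diag}(\mu)-\mu\mu^\top$, so that $z^\top\Cov(\mu)z=\Var_\mu(z)$. The particles $\mu_{j,1},\dots,\mu_{j,M}$ of dimension $j$ define
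\[
\mx L_j=\frac{n_j}M\sum\nolimits_s\Cov(\mu_{j,s}),\qquad b_j=\frac1M\sum\nolimits_s\mu_{j,s}.
\]
The matrix $\mx L_j$ is a soft version of $\mx I-\mx P_j$. The state is \emph{balanced} if $\frac12\le n_jb_j(i)\le2$ for all $j$ and $i$.

The function $G$ is affine in each $\mx X_j$. Let the symmetric matrix $\Gamma_j(\mx X)$ be its gradient with respect to $\mx X_j$. It does not depend on $\mx X_j$, and
\begin{equation}\label{eq:grad}
\ip{\Gamma_j(\mx X)}{\mx X_j}=\sum\nolimits_{q:\,j\in T_q}G_q(\mx X).
\end{equation}
Taking $\mx X_j=zz^\top$ in~\eqref{eq:mono} shows that $\Gamma_j(\mx X)$ is positive semidefinite and monotone in the other arguments.

\paragraph{Rounding.}
Start with $\mx X=\Lambda\mx L$ and process the dimensions in order. For dimension $j$, put $\Gamma=\Gamma_j(\mx X)$ and $\|x\|_\Gamma^2=x^\top\Gamma x$. Identify the index $i$ with the unit vector $e_i$, and abbreviate $\mu_s=\mu_{j,s}$. The variance and the \emph{core} of a particle are
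\[
\sigma_s^2=\E_{i\sim\mu_s}\|e_i-\mu_s\|_\Gamma^2=\ip\Gamma{\Cov(\mu_s)},\qquad
U_s=\{i:\|e_i-\mu_s\|_\Gamma^2\le\sigma_s^2/\delta\}.
\]
Markov's inequality gives $\mu_s(U_s)\ge1-\delta$.

Scan the particles in order of increasing variance, and select a particle if its core is disjoint from the cores already selected. If $K_j+1$ particles get selected, rounding \emph{fails} and returns them. Otherwise form $\C_j$ by assigning each $e_i$ to the selected $\mu_s$ that is nearest in $\|\cdot\|_\Gamma$. Then replace $\mx X_j$ by $\mx I-\mx P_j$ and go to the next dimension.

\begin{lemma}[Rounding]\label{lem:round}
If the state is balanced and rounding succeeds, then $G(\C)\le\Lambda^tG(\mx L)$.
\end{lemma}
\begin{proof}
Consider dimension $j$. Each core $U_s$ meets a selected core $U_{s'}$ with $\sigma_{s'}\le\sigma_s$. Thus $\|\mu_s-\mu_{s'}\|_\Gamma^2\le4\sigma_s^2/\delta$, and
\[
\E_{i\sim\mu_s}\|e_i-\mu_{s'}\|_\Gamma^2=\sigma_s^2+\|\mu_s-\mu_{s'}\|_\Gamma^2\le5\sigma_s^2/\delta .
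\]
Let $\Delta_i$ be the squared distance from $e_i$ to the nearest selected particle. Cluster means are optimal centers and the state is balanced, so
\[
\ip\Gamma{\mx I-\mx P_j}\le\sum_i\Delta_i\le2n_j\sum_ib_j(i)\Delta_i\le\frac{2n_j}M\sum_s\frac{5\sigma_s^2}\delta=\ip\Gamma{\Lambda\mx L_j}.
\]
Hence no replacement increases $G(\mx X)$, and $G(\C)\le G(\Lambda\mx L)\le\Lambda^tG(\mx L)$.
\end{proof}

\paragraph{The potential.}
Let $c_j(i)$ be the cluster of $i$ in $\C_j^*$, and let $c_j(\mu)$ be the law of $c_j(i)$ for $i\sim\mu$. Put
\[
\beta_j=\frac{\ln k_j}{\ln(K_j+1)}+\frac g{2t}.
\]
By~\eqref{eq:gap}, $\sum_{j\in T_q}\beta_j\le1-g/2$ for all $q$. In particular $\beta_j\le1$. The potential, which only the analysis uses, is
\[
\Phi=\sum_{j,s}\Bigl[H\bigl(c_j(\mu_{j,s})\bigr)+\beta_j\bigl(\ln n_j-H(\mu_{j,s})\bigr)+\zeta\,|\supp\mu_{j,s}|\Bigr].
\]
The first term is the remaining uncertainty about the labels of $\C^*$. The second is the information spent, and the third pays for pruning. We always have $\Phi\ge0$, and initially $\Phi\le mM(\ln n+1)\le mnM$.

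\paragraph{Pruning.}
This step applies when a particle has $0<\mu(i)<\tau$. Let $i'$ be an index of largest mass, so $i'\ne i$, and put $w=\mu(i)+\mu(i')$. With probability $\mu(i)/w$ move all of the mass $w$ to $i$. Otherwise move it all to $i'$.

\begin{lemma}[Pruning]\label{lem:prune}
Pruning preserves the expectation of the particle and decreases $\Phi$ by at least $\lambda$ in expectation.
\end{lemma}
\begin{proof}
The first claim is immediate. By concavity, the label entropy therefore does not increase in expectation. The entropy $H(\mu)$ drops by
$w\,h(\mu(i)/w)\le\tau\ln(e/\tau)\le2\sqrt\tau=\zeta/2$.
The support loses one element. So the expected change of $\Phi$ is at most $\zeta/2-\zeta\le-\lambda$.
\end{proof}

\paragraph{Merging.}
When rounding fails in dimension $j$, replace each of the $B=K_j+1$ returned particles by their average $\bar\mu$.

\begin{lemma}[Merging]\label{lem:merge}
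Merging preserves $b_j$ and decreases $\Phi$ by at least $\lambda$.
\end{lemma}
\begin{proof}
Averaging preserves the sum of the particles. Now choose one of the $B$ particles uniformly and draw $i$ from it. The cores are disjoint, so $i$ identifies the particle with error probability at most $\delta$. Fano's inequality, \eqref{eq:delta} and $B\ge2$ bound the mutual information:
\[
H(\bar\mu)-\frac1B\sum_sH(\mu_s)\ \ge\ (1-\delta)\ln B-h(\delta)\ \ge\ \Bigl(1-\frac g{4t}\Bigr)\ln B .
\]
The label entropy of each particle rises by at most $\ln k_j=(\beta_j-\frac g{2t})\ln B$, and its support grows by at most $n$. Hence $\Phi$ changes by at most
\[
B\Bigl[\Bigl(\beta_j-\frac g{2t}\Bigr)\ln B-\beta_j\Bigl(1-\frac g{4t}\Bigr)\ln B+\zeta n\Bigr]
\le B\Bigl[-\frac{g\ln2}{4t}+\frac g{12t}\Bigr]\le-\frac g{12t}\le-\lambda .\qedhere
\]
\end{proof}

\paragraph{Tilting.}
If $G(\mx L)=0$, do nothing. Otherwise let $\Gamma_j=\Gamma_j(\mx L)$, and use symmetric Gaussian elimination to write $\Gamma_j=\sum_fw_{j,f}\,z_{j,f}z_{j,f}^\top$ with rational weights $w_{j,f}>0$ and rational vectors $z_{j,f}$. For a triple $(j,s,f)$, put $\mu=\mu_{j,s}$, $z=z_{j,f}$ and
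\[
\rho=\max_{i\in\supp\mu}|z(i)-\E_\mu z| .
\]
Choose a triple with probability $n_jw_{j,f}\rho^2/W$, where $W$ is the normalizing constant. It is positive by~\eqref{eq:grad}, because $G(\mx L)>0$. On $\supp\mu$ define $u=\eta(z-\E_\mu z)/\rho$.

To control bit lengths, round the partial sums of the sequence $\mu(i)u(i)$ down to multiples of $1/N$ and take differences. This gives a vector $d$ on $\supp\mu$ with $\sum_id(i)=0$ and $|d(i)-\mu(i)u(i)|\le1/N$. Replace $\mu$ by $\mu+d$ or $\mu-d$, each with probability $1/2$.

The next lemma is where the coupling of the dimensions is used.

\begin{lemma}[Tilting]\label{lem:tilt}
Tilting yields a distribution with the same support and preserves the expectation of the particle. If the state is balanced and $G(\mx L)>2^{t+3}G(\C^*)/g$, then it decreases $\Phi$ by at least $\lambda$ in expectation.
\end{lemma}
\begin{proof}
\emph{A fixed triple.} Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $v=d/\mu$. Pruning did not apply, so all positive masses are at least $\tau$. Since $\max|u|=\eta$,
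\begin{equation}\label{eq:small}
\|u\|_\mu^2\ge\tau\eta^2,\qquad|v-u|\le\frac1{N\tau}\le\eta\|u\|_\mu,\qquad|v|\le2\eta<1 .
\end{equation}
The new particle is $\mu(1\pm v)$, which proves the first claim.

Let $\psi(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]=\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)}$. For $|x|<1$ we have $x^2/2\le\psi(x)\le(1+x^2)x^2/2$. Let $\hat u$ and $\hat v$ be the conditional expectations of $u$ and $v$ under $\mu$, given the label $c_j$. Averaged over the sign, $H(\mu)$ drops by exactly $\E_\mu\psi(v)$, and $H(c_j(\mu))$ drops by exactly $\E_\mu\psi(\hat v)$. Conditional expectation is a contraction, so~\eqref{eq:small} gives
\begin{align*}
2\,\E_\mu\psi(v)&\le(1+4\eta^2)(1+\eta)^2\|u\|_\mu^2\le(1+3\eta)\|u\|_\mu^2,\\
2\,\E_\mu\psi(\hat v)&\ge\|\hat v\|_\mu^2\ge\|\hat u\|_\mu^2-2\eta\|u\|_\mu^2 .
\end{align*}
Given the triple, the expected change of $\Phi$ is therefore at most
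\begin{equation}\label{eq:one}
\tfrac12\bigl[(\beta_j+5\eta)\|u\|_\mu^2-\|\hat u\|_\mu^2\bigr].
\end{equation}

\emph{Averaging over triples.} Define the covariance that would remain if the labels were revealed:
\[
\mx L_j^*=\frac{n_j}M\sum_s\sum_c\mu_{j,s}(c_j=c)\,\Cov\bigl(\mu_{j,s}(\,\cdot\mid c_j=c)\bigr).
\]
Labels of probability zero are omitted. Put $\gamma=\eta^2M/W$. The factor $\rho^2$ in the sampling probability cancels the normalization of $u$. Together with the law of total variance, this gives $0\preceq\mx L_j^*\preceq\mx L_j$ and
\begin{equation}\label{eq:rates}
\E\bigl[\mathbf 1_j\|u\|_\mu^2\bigr]=\gamma\ip{\Gamma_j}{\mx L_j},\qquad
\E\bigl[\mathbf 1_j\|\hat u\|_\mu^2\bigr]=\gamma\ip{\Gamma_j}{\mx L_j-\mx L_j^*},
\end{equation}
where $\mathbf 1_j$ indicates that dimension $j$ was chosen.

Replace the $\mx L_j$ by the $\mx L_j^*$ one at a time. Monotonicity of the gradients yields
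\begin{equation}\label{eq:tele}
G(\mx L)-G(\mx L^*)\le\sum\nolimits_j\ip{\Gamma_j}{\mx L_j-\mx L_j^*}.
\end{equation}
Next let $\mx P_j^*$ be the projection of $\C_j^*$. For any vector $z$, the vector $\mx P_j^*z$ is a function of the label. Conditional expectation is the best such predictor, so
\[
z^\top\mx L_j^*z\le n_j\sum\nolimits_ib_j(i)\,(z-\mx P_j^*z)(i)^2\le2\,z^\top(\mx I-\mx P_j^*)z .
\]
By~\eqref{eq:mono} and the hypothesis, $G(\mx L^*)\le2^tG(\C^*)\le gG(\mx L)/8$.

Combining \eqref{eq:grad} with \eqref{eq:one}--\eqref{eq:tele}, the expected change of $\Phi$ is at most
\[
\frac\gamma2\Bigl[\sum_q\sum_{j\in T_q}(\beta_j+5\eta)\,G_q(\mx L)-G(\mx L)+G(\mx L^*)\Bigr]
\le\frac\gamma2\Bigl[-\frac g2+\frac{5g}{24}+\frac g8\Bigr]G(\mx L)\le-\frac{g\gamma}{16}G(\mx L).
\]
Finally, \eqref{eq:grad}, \eqref{eq:small} and \eqref{eq:rates} give $\tau\eta^2\le\E\|u\|_\mu^2\le\gamma t\,G(\mx L)$. The expected change is thus at most $-g\tau\eta^2/(16t)=-\lambda$.
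\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Call a state \emph{good} if pruning does not apply, rounding succeeds, and $G(\mx L)\le2^{t+3}G(\C^*)/g$. Let $r_0$ be the number of iterations completed before the state is first good or unbalanced, capped at $R$. By Lemmas~\ref{lem:prune}--\ref{lem:tilt}, each of these iterations decreases $\Phi$ by at least $\lambda$ in conditional expectation. Hence $\lambda\,\E r_0\le mnM$, and $\Pr[r_0=R]\le1/8$.

The same lemmas show that the concatenation of the $b_j$ is a martingale. Merging leaves it unchanged, and the other steps alter one particle, so its increments have squared norm at most $2/M^2$. An unbalanced state is at distance more than $1/(2n)$ from the initial one. By Doob's maximal inequality, an unbalanced state occurs within $R$ iterations with probability at most $4n^2\cdot2R/M^2=1/8$.

So with probability at least $3/4$, some iteration starts in a good and balanced state. By Lemma~\ref{lem:round}, it records a clustering of cost at most $\Lambda^t2^{t+3}G(\C^*)/g$, which is the stated bound.

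It remains to bound the running time. The numbers $M$, $N$ and $R$ are polynomial in $n$ and $1/g$. Tilting adds multiples of $1/N$, and pruning adds existing masses. Merging divides by a number $B\le n$, since the cores are disjoint and nonempty. All masses therefore have a common denominator at most $Nn^{m+R}$, which has polynomially many bits. Every other quantity is computed afresh from the masses and the input by rational arithmetic. Simulating the random choices with polynomially many fair bits changes the success probability by less than $1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Cases 1 and 2]
Let $\C^*$ attain $\jopt$. By Proposition~\ref{prop:crit}, it suffices to approximate the sum over critical pairs relative to its value at $\C^*$. Terms with $T=\emptyset$ are constant, and the others form a product objective.

In Case 1, a dimension with $\theta_j=1$ occurs only in singleton critical sets. Its terms add up to a k-means objective on concatenated slices, and it appears in no other term. As in CoTeC, we cluster it separately with a constant-factor k-means algorithm~\cite{answ}. All remaining terms have $\theta(T)<1$. Since $K_j+1>k_j^{1/\theta_j}$, condition~\eqref{eq:gap} holds for them with a constant $g$, and Theorem~\ref{thm:alg} applies.

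In Case 2, write $\theta_j=p_j/p$ with positive integers $p_j,p$, and put $x=k_j^p$. By integrality, $(K_j+1)^{p_j}\ge x+1$. Therefore
\[
\frac{\ln k_j}{\ln(K_j+1)}\le\theta_j\,\frac{\ln x}{\ln(x+1)}\le\theta_j\Bigl(1-\frac1{(x+1)^2}\Bigr).
\]
So Theorem~\ref{thm:alg} applies with $1/g=(k^p+1)^2$, which is polynomial in $k\le n$.
\end{proof}

\subsection{Analysis: Theorem~\ref{thm:main}, the lower bound}
A coloring of a hypergraph is \emph{proper} if no edge is monochromatic. We use the following result.

\begin{theorem}[Guruswami and Lee~\cite{gl}]\label{thm:gl}
Fix integers $Q,p,t\ge2$. Given a $Qp$-uniform hypergraph, it is NP-hard to distinguish the following two cases.\footnote{We may assume that each edge has $Qp$ distinct vertices. If vertices repeat, replace each vertex by $tQp$ copies and each edge by all choices of distinct copies. Both cases are preserved, the second by taking the most frequent color among the copies.}

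\emph{Yes:} some $p$-coloring uses every color at least $Q-1$ times in every edge.

\emph{No:} there is no proper $t$-coloring.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Case 3]
Let $(S,T)$ be critical with $\theta(T)>1$. Then $t=|T|\ge2$. Choose $p$ so that the numbers $p_j=p\theta_j/\theta(T)$, $j\in T$, are integers. They sum to $p$ and satisfy $p_j<\theta_jp$. We can therefore choose $Q\ge2$ so large that, with $r=Qp$,
\[
r_j:=Qp_j+p\le\theta_jr-1\qquad(j\in T).
\]
Let $(\mathcal V,\mathcal E)$ be an $r$-uniform instance of Theorem~\ref{thm:gl}, and put $F=|\mathcal E|+1$.

\emph{Construction.} First choose positive integer weights $w_v$ such that no edge $e$ carries a nontrivial relation $\sum_{v\in e}\alpha_vw_v=0$ with integers $|\alpha_v|\le F^t$. This can be done one vertex at a time, because each step excludes at most $|\mathcal E|(2F^t+1)^r$ values. The weights are thus polynomially bounded.

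Index each dimension $j\in T$ by the pairs $(e,x)$, where $e\in\mathcal E$ and $x:\mathcal V\to\{0,\dots,F-1\}$ vanishes outside $e$. There are $F^r$ indices for each edge. Set $k_j=|\mathcal E|F^{r_j}$. Then $k_j<F^{\theta_jr}$, so
\begin{equation}\label{eq:pigeon}
K_j<F^r\qquad(j\in T).
\end{equation}
Set $n_j=k_j=2$ for $j\in S\setminus T$, and $n_j=k_j=1$ for $j\notin S$. For a vertex $v$, let $y_v$ be the vector $(e,x)\mapsto x(v)$ with its mean subtracted. The input tensor is
\[
\mx A=\sum_{v\in\mathcal V}w_v\ \bigotimes_{j\in T}y_v\ \otimes\bigotimes_{j\in S\setminus T}(1,-1).
\]
It has polynomial size. Moreover $\mx A_S=\mx A$, and $\mx A_{S'}=0$ for $S'\ne S$.

\emph{Yes case.} Divide the $p$ colors into groups of sizes $p_j$. This gives a coloring $\chi:\mathcal V\to T$ in which every edge has at most $Qp-(Q-1)(p-p_j)\le r_j$ vertices of color $j$. In dimension $j\in T$, cluster the pairs $(e,x)$ according to $e$ and the restriction of $x$ to $\chi^{-1}(j)$. This uses at most $k_j$ clusters. Use singletons in the other dimensions.

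The vector $y_v$ is constant on the clusters of dimension $\chi(v)$. Hence $(\mx I-\mx P_j)_{j\in T}$ annihilates every summand of $\mx A$. By minimality of $T$, any other critical pair $(S,T')$ has some $j\in T'\setminus T$, and $\mx P_j=\mx I$ for that $j$. All terms in Proposition~\ref{prop:crit} vanish, so $\jopt=0$.

\emph{No case.} Suppose that an admissible clustering has $J(\C)=0$. By Proposition~\ref{prop:crit}, $(\mx I-\mx P_j)_{j\in T}\cdot\mx A=0$. By~\eqref{eq:pigeon}, for each $j\in T$ and each edge $e$, two distinct indices $(e,x)$ and $(e,x')$ share a cluster of $\C_j$. Put $d_{j,e}=x-x'$. It is nonzero and supported on $e$.

The difference of the unit vectors of these two indices is fixed by $\mx I-\mx P_j$, and its inner product with $y_v$ is $d_{j,e}(v)$. Contracting with one such difference in each dimension of $T$ gives
\[
\sum_vw_v\prod_{j\in T}d_{j,e_j}(v)=0\qquad\text{for every choice of edges }(e_j)_{j\in T}.
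\]
The products are integers of absolute value at most $F^t$, supported on a single edge. By the choice of weights, they all vanish. So no vertex lies in all of the sets $\mathcal V_j=\bigcup_e\supp d_{j,e}$, $j\in T$.

Give each vertex $v$ a color $j$ with $v\notin\mathcal V_j$. For every $j$, every edge contains a vertex of $\mathcal V_j$, and that vertex does not have color $j$. We have obtained a proper $t$-coloring, a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:main} with Bregman divergences}\label{sec:breg}
Let $f$ be twice continuously differentiable on an open interval $\Omega$, with $f''>0$ and $f'(\Omega)=\reals$. Its divergence is $B_f(x,y)=f(x)-f(y)-f'(y)(x-y)$. The I-divergence and the logistic loss are examples. On tensors, $f$ and $B_f$ are summed over the entries, while $f'$ and its inverse act entrywise. In its generalized additive form~\cite{bregco}, the objective of a scheme is
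\[
J_f(\C)=\inf_{\Theta\in\Mod(\C)}B_f\bigl(\mx A,(f')^{-1}(\Theta)\bigr).
\]
As in~\cite{jsb}, we need bounded curvature on the data. We assume that the entries of $\mx A$ lie in a fixed compact interval $\Omega_0\subset\Omega$ of positive length. To avoid questions about irrational numbers, we also assume that the input is given by rational natural parameters $\mx Y=f'(\mx A)$. The fitted values are unrestricted.

\begin{corollary}
Under these assumptions, Theorem~\ref{thm:main} holds for $J_f$, with constants that also depend on $f$ and $\Omega_0$.
\end{corollary}
\begin{proof}
Fix $\C$, and let $\mx Z=\sum_{a\notin D}\Pi^a\cdot\mx Y$ be the least-squares residual of $\mx Y$. We show that $J_f(\C)$ is within constant factors of $\|\mx Z\|^2$. In the maximum norm, $\Pi_j^0$, $\Pi_j^1$ and $\Pi_j^2$ have operator norms at most $1$, $2$ and $2$. So $\|\mx Z\|_\infty\le5^m\|\mx Y\|_\infty$, which is bounded by a constant.

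For the upper bound take $\Theta=\mx Y-\mx Z$. Its entries lie in a fixed compact set, so Taylor's theorem gives $J_f(\C)=O(\|\mx Z\|^2)$.

For the lower bound, fix a compact interval $\Omega_1\subset\Omega$ that has $\Omega_0$ in its interior. Choose a constant $s>0$ so small that $\mx A-s\mx Z$ has entries in $\Omega_1$ and $sf''\le1$ on $\Omega_1$. Let $\Theta\in\Mod(\C)$ and $\mx X=(f')^{-1}(\Theta)$. Since $\ip\Theta{\mx Z}=0$ and $\ip{\mx Y}{\mx Z}=\|\mx Z\|^2$,
\[
B_f(\mx A,\mx X)\ge B_f(\mx A,\mx X)-B_f(\mx A-s\mx Z,\mx X)=f(\mx A)-f(\mx A-s\mx Z)\ge\tfrac s2\|\mx Z\|^2 .
\]

Cases 1 and 2 follow by running the algorithm on $\mx Y$. For Case 3, scale the hard tensor and add a constant so that its entries lie in $f'(\Omega_0)$, and use the result as $\mx Y$. Constant tensors belong to every $\Mod(\C)$, so the clusterings of cost zero are unchanged.
\end{proof}

\subsection{Implications}
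\subsubsection{Factor $1+\epsilon$ with polynomially many clusters}
A constant-factor solution leaves a residual comparable to the optimum. From that point on, clustering each dimension separately is effective again.

\begin{corollary}\label{cor:eps}
For squared error, every scheme and every $\epsilon>0$, there are a constant $c$ and a randomized polynomial-time algorithm that finds $\C$ with at most $k^c$ clusters per dimension and $J(\C)\le(1+\epsilon)\jopt$.
\end{corollary}
\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$. Case 1 with $\theta_j=1/(m+1)$ gives $\C^0$ with at most $K=k^{m+1}$ clusters per dimension. Its residual satisfies $\|\mx Z\|^2\le\alpha\jopt$ for a constant $\alpha$. Refining a clustering enlarges its model space, so on refinements of $\C^0$ the tensors $\mx A$ and $\mx Z$ have the same objective.

Let $\C$ refine $\C^0$, and let $\C'$ be the common refinement of $\C$ and an optimal clustering. Then $J(\C')\le\jopt$. Decompose each dimension by the projections $\mx E_j$, $\mx P_j-\mx E_j$, $\mx P_j'-\mx P_j$ and $\mx I-\mx P_j'$. Both model spaces are sums of the resulting components. A component that uses no $\mx P_j'-\mx P_j$ lies in both or in neither. Writing $\mx Z_j$ for the matrix whose rows are the slices of $\mx Z$ along dimension $j$, we get
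\begin{equation}\label{eq:refine}
J(\C)\le\jopt+\sum\nolimits_j\bigl(\|(\mx I-\mx P_j)\mx Z_j\|^2-\|(\mx I-\mx P_j')\mx Z_j\|^2\bigr).
\end{equation}

Let $\ell=\lceil2m\alpha/\epsilon\rceil$, and let $\kappa_j(x)\le\|\mx Z\|^2$ be the optimal $x$-means cost of the rows of $\mx Z_j$. By Makarychev et al.~\cite{mmsw}, there are an integer $b=b(\ell)$ and a polynomial-time algorithm that finds at most $bx$ clusters of cost at most $(1+1/\ell)\kappa_j(x)$. Run it with $x_s=(bkK)^s$ for $0\le s<\ell$, and let $\C_{j,s}$ be the common refinement of its output and $\C_j^0$.

With $\C_j=\C_{j,s}$, the partition $\C_j'$ has at most $x_{s+1}$ clusters. The $j$th summand of~\eqref{eq:refine} is then at most $\kappa_j(x_s)-\kappa_j(x_{s+1})+\|\mx Z\|^2/\ell$. By telescoping, this is at most $2\|\mx Z\|^2/\ell$ for some $s$. So the best of the $\ell^m$ combinations costs at most $(1+\epsilon)\jopt$. It uses at most $(bkK)^\ell\le k^c$ clusters per dimension.
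\end{proof}

\subsubsection{Residue co-clustering}
Table~\ref{tab} collects the consequences for the residue objective on matrices. Here $J$ is itself a product objective with $t=2$, so Theorem~\ref{thm:alg} gives the factor $O(g^{-3}\log^2(2/g))$.

The two sides can also be traded against each other. With $k_1^{\gamma_1}$ row clusters and $k_2^{\gamma_2}$ column clusters, the threshold is the curve $1/\gamma_1+1/\gamma_2=1$. For instance, $k_1^{1.1}$ row clusters and $k_2^{12}$ column clusters suffice for a constant factor.

\begin{table}[h]
\centering
\caption{Residue co-clustering with squared error, against the best $k\times k$ solution. Here $k\ge2$, and $\epsilon\in(0,1]$ is a fixed rational.}\label{tab}
\smallskip
\begin{tabular}{l|l|l}
Clusters per side&Approximation factor&Proof\\\hline
$k^{2-\epsilon}$&none finite, unless $\mathrm{NP}=\mathrm{RP}$&Thm.~\ref{thm:main}, Case 3\\
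$k^2$&polynomial in $k$&Thm.~\ref{thm:main}, Case 2\\
$2k^2$&$O(\log^4k)$&Thm.~\ref{thm:alg}, $1/g=\lceil\log_2(2k^2)\rceil$\\
$k^{2+\epsilon}$&$O(\epsilon^{-3}\log^2(2/\epsilon))$&Thm.~\ref{thm:alg}, $1/g=\lceil3/\epsilon\rceil$\\
$k^{c(\epsilon)}$&$1+\epsilon$&Cor.~\ref{cor:eps}\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
For squared error, the critical sets of a scheme determine how many clusters a polynomial-time approximation needs, assuming $\mathrm{NP}\ne\mathrm{RP}$. When they have size at most one, separate clustering in the manner of~\cite{jsb} gives a constant factor. When the largest has size $t\ge2$ and all dimensions get the same exponent, the threshold is $k^t$. A simultaneous algorithm attains it.

The running time of that algorithm is a polynomial of high degree, and we have not tested it experimentally. A practical version would be valuable. We also leave open whether a constant factor is possible exactly at the threshold, and whether the constant-factor guarantees extend to $\ell_1$ error or to the I-divergence on unrestricted data.

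\end{document}
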